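# The Exact Almost Sure Rate of the Bootstrap for Kernel Density Estimates Scaled by the Sample Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bootstrap of a $d$-dimensional kernel density estimate at a point, with a window that is a nonrandom multiple of the sample covariance. The kernel is bounded, nonnegative and compactly supported, and the density has four moments, local smoothness and nondegenerate bias. For each modulus of continuity $\omega$, we find the best almost sure Kolmogorov rate that can be guaranteed for kernels of modulus $\omega$, over bandwidths with $h\to0$ and $nh^d/\log n\to\infty$. In dimension one, the rate of Li and Qiu is sharp, including its logarithm. We also treat the bootstrap that recomputes the covariance in each resample. For undersmoothing bandwidths with $nh^d/\log^3n\to\infty$, it is strongly consistent for all kernels of modulus $\omega$ if and only if $\omega(\delta)\sqrt{\log(1/\delta)}\to0$. It can fail for normal data and a continuous kernel.

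**Keywords:** Bootstrap, kernel estimation, sample covariance, convergence rate, lower bound.

## 1. Introduction

The bootstrap of Efron [1] estimates the law of a statistic by resampling the data. Continuing [2, 3], Li and Qiu [4] studied its speed of convergence for the following estimate. Let $X_1,X_2,\dots$ be independent copies of $X\in\mathbb R^d$, with density $f$ and covariance $\Sigma$. Let $S=S_n=n^{-1}\sum_{i\le n}(X_i-\bar X)(X_i-\bar X)^T$. Fix a point $x$ and nonrandom bandwidths $h=h_n$. For positive definite $A$, put
$$K_A(y)=K\Big(\frac{(y-x)^TA^{-1}(y-x)}{h^2}\Big),\qquad N_A=nh^d\det(A)^{1/2},\qquad f_n(A)=\frac1{N_A}\sum_{i\le n}K_A(X_i).$$
The estimate of $f(x)$ is $f_n(S)$. Let $f_n^*$ and $S^*$ be computed from a bootstrap sample $X_1^*,\dots,X_n^*$, and set
$$T=\sqrt{N_S}\,(f_n(S)-f(x)),\qquad T^*=\sqrt{N_S}\,(f_n^*(S)-f_n(S)),\qquad T^\circ=\sqrt{N_{S^*}}\,(f_n^*(S^*)-f_n(S)).$$
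A statistic is set to zero if a matrix in it is singular. Thus $T^*$ keeps $S$ fixed, as in [4], and $T^\circ$ recomputes it. Their errors are
$$\Delta_n=\sup_z|P^*(T^*\le z)-P(T\le z)|,\qquad \Delta_n^\circ=\sup_z|P^*(T^\circ\le z)-P(T\le z)|.$$

For one choice of $h$, and with no continuity assumption on $K$, the theorem of [4] states that
$$\Delta_n=o\Big(M_n\,n^{-\frac{\lambda}{2d(1+\lambda)}}(\log n)^{\frac{\lambda(1+d)+d}{4d(1+\lambda)}}\Big)\quad\text{a.s.}\tag{1}$$
Following its proof, we read $\lambda$ as a smoothness exponent and $M_n$ as any sequence tending to infinity.

Earlier results suggest that $\log n$ in (1) should be $\log\log n$. Singh [5] obtained an iterated logarithm for the bootstrap error of a mean, and Hall [6] obtained one for kernel estimates with nonrandom windows. We show that this improvement is impossible in general, even for continuous kernels. A new observation rarely falls in the window, but it always moves $S$. If $K$ has fine oscillations, this gives fresh weights to the points already there, and no nonrandom choice of $h$ prevents it.

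Random windows are usually handled through regularity of the kernel, such as the polynomial entropy bound of Einmahl and Mason [7] or the differentiability used by Imai and Nishiyama [8]. Our upper bounds need neither. Hall and Kang [9] found that recomputing a plug-in bandwidth in the resamples gives no general first-order gain. We find that recomputing $S$ can destroy strong consistency, and we identify the critical modulus. A gap between weak and strong bootstrap consistency is known for means with infinite variance [10]. Here it occurs for normal data.

## 2. Main results

We use the following conditions.

a) $f$ is bounded and continuous at $x$, $f(x)>0$, and $E|X|^4<\infty$. For some $0<\lambda\le2$, $|f(x+y)+f(x-y)-2f(x)|\le C|y|^\lambda$.

b) $K\ge0$ is a bounded Borel function on $[0,\infty)$, vanishes on $(1,\infty)$, and satisfies $\int_{\mathbb R^d}K(|u|^2)\,du=1$.

c) $h\to0$ and $nh^d/\log n\to\infty$.

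d) For small $t>0$ and $A$ near $\Sigma$, the average of $f(x+tA^{1/2}u)-f(x)$ over $|u|=1$ has a fixed sign and absolute value at least $ct^\lambda$.

e) $nh^d/\log^3n\to\infty$ and $nh^{d+2\lambda}\to0$.

Condition d) says that the bias has its nominal order. It holds with $\lambda=2$ if $f$ is $C^2$ near $x$ and $\operatorname{tr}(\Sigma f''(x))\ne0$. A normal density at its mean satisfies a) and d).

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We consider two ways for a kernel to have modulus $\omega$:
$$\int\big(K(u^TQu)-K(|u|^2)\big)^2du\le C\omega(\|Q-I_d\|)^2\quad\text{for symmetric }Q\text{ with }\|Q-I_d\|\le\tfrac12,\tag{2}$$
$$|K(s)-K(t)|\le C\omega(|s-t|).\tag{3}$$
Under b), (3) implies (2). Every kernel in b) satisfies (2) for some modulus, because linear changes of variable act continuously on $L^2$. Our upper bounds assume only (2), while our examples satisfy (3). Put
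$$L_n=\log\log n+\omega(n^{-1/3})^2\log n,\qquad r_n(L)=n^{-\frac{\lambda}{2(d+\lambda)}}L^{\frac{d+2\lambda}{4(d+\lambda)}}.$$

**Theorem 1.** Assume a), b) and (2). For large $m=2^k$ and $m/2<n\le m$, take $h_n=(L_m^{1/2}/m)^{1/(d+\lambda)}$. Then $\Delta_n=O(r_n(L_n))$ a.s.

**Theorem 2.** (i) Under a)–d), $\limsup_n\Delta_n/r_n(\log\log n)>0$ a.s.

(ii) For each modulus $\omega$ there is a kernel satisfying b) and (3) such that, for all $f,x,h$ satisfying a), c) and d),
$$\limsup_n\Delta_n/r_n(L_n)>0\quad\text{a.s.}$$

**Corollary.** Under a) and b), some bandwidth sequence gives $\Delta_n=o(r_n(\log n))$ a.s. Conversely, for each $M_n\to\infty$ there is a continuous kernel satisfying b) such that, whenever a), c) and d) hold,
$$\limsup_nM_n\Delta_n/r_n(\log n)=\infty\quad\text{a.s.}$$

For $d=1$, $r_n(\log n)$ is exactly the rate in (1). So under these conditions the factor $M_n$ can be deleted, but no prescribed factor tending to zero can replace it. For $d\ge2$, $r_n(\log n)$ is smaller than the rate in (1) by a power of $n$.

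**Theorem 3.** (i) Under a), b) and e), $\Delta_n\to0$ a.s. and $\Delta_n^\circ\to0$ in probability.

(ii) If in addition (2) holds and
$$\omega(\delta)\sqrt{\log(1/\delta)}\to0\qquad(\delta\to0),\tag{4}$$
then $\Delta_n^\circ\to0$ a.s.

(iii) If a modulus $\omega$ violates (4), there is a kernel satisfying b) and (3) such that $\limsup_n\Delta_n^\circ>0$ a.s. for all $f,x,h$ satisfying a) and e). If the expression in (4) is unbounded, the kernel can be chosen so that this upper limit is $1$.

For example, let $\omega(\delta)\asymp(\log(1/\delta))^{-\alpha}$ with $\alpha>0$. Then $L_n\asymp(\log n)^{1-2\alpha}$ for $\alpha<1/2$, and $L_n\asymp\log\log n$ otherwise. Condition (4) means $\alpha>1/2$. Kernels of bounded variation satisfy (2) with $\omega(\delta)=\sqrt\delta$, so each of them has best rate $r_n(\log\log n)$. For general $\omega$, sharpness refers to the class of kernels and not to each member.

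## 3. Several Lemmas

We take $x=0$ and assume a)–c). Constants $c,C>0$ do not depend on $n$, and estimates are for large $n$. Write
$$N=nh^d,\quad b=\sqrt N\,h^\lambda,\quad \omega_n=\omega(n^{-1/3}),\quad D=\tfrac{d(d+1)}2,\quad \kappa_s=\int K^s(|u|^2)\,du,\quad\sigma^2=\kappa_2f(0),$$
$$Z_n(g)=\sum_{i\le n}g(X_i)-n\int gf,\qquad Z_n^*(g)=\sum_{i\le n}g(X_i^*)-n\int gf.$$
Both sums are centred at the population mean. By a) and symmetry, uniformly for $A$ near $\Sigma$,
$$n\int K_A^sf=N_A\big(\kappa_sf(0)+O(h^\lambda)\big).\tag{5}$$

Let $\mathcal A_n=\{A:\|A-\Sigma\|\le n^{-1/3}\}$. We have $E\|S-\Sigma\|^2\le C/n$ and $E^*\|S^*-S\|^2\le Cn^{-2}\sum|X_i|^4$. Chebyshev's inequality and the law of the iterated logarithm give
$$P(S\notin\mathcal A_n)+P(S^*\notin\mathcal A_n)\le Cn^{-1/3};\qquad S\in\mathcal A_n\text{ eventually and }P^*(S^*\in\mathcal A_n)\to1\text{ a.s.}\tag{6}$$

A resample is described by its multiplicities $w=(w_1,\dots,w_n)$, which are independent of the data. The original sample corresponds to $w\equiv1$. Given $\ell$ independent resamples $w^1,\dots,w^\ell$, call an index $i$ *private* to resample $l$ if $w_i^l=1$ and $w_i^k=0$ for all $k\ne l$. For fixed $\ell$, each resample has about $ne^{-\ell}$ private indices on average. By the bounded differences inequality, each has at least $c_\ell n$ of them, except with exponentially small probability.

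**Lemma 1.** Fix $w$ and $d+1$ indices with $w_i=1$. Given all the other observations, the covariance matrix of the resample has a density at most $Cn^D$ on the space of symmetric matrices.

*Proof.* List these $d+1$ observations last. By the updating formula, $n$ times the covariance matrix equals a fixed matrix plus $\sum_{j=1}^{d+1}\xi_j\xi_j^T$. Here $\xi_j$ is the difference between an observation and the mean of its predecessors, multiplied by a number in $[2^{-1/2},1]$. The joint density of the $\xi_j$ is at most $(2^{d/2}\|f\|_\infty)^{d+1}$.

The map $(\xi_j)\mapsto\sum\xi_j\xi_j^T$ sends Lebesgue measure to a constant multiple of Lebesgue measure on the positive definite cone. Indeed, the Wishart density with $d+1$ degrees of freedom is proportional to $e^{-\operatorname{tr}(V)/2}$. Division by $n$ gives the factor $n^D$. ∎

The next proof pays a density ratio for a data-dependent choice. This is the principle behind the max-information bounds of [11].

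**Lemma 2.** Assume (2). Let $s\in\{1,2\}$, $g_A=K_A^s-K_\Sigma^s$ and $\eta_n=\omega_n\sqrt{N\log n}+\log n$. Then
$$P\big(S\in\mathcal A_n,\ |Z_n(g_S)|>C\eta_n\big)+P\big(S^*\in\mathcal A_n,\ |Z_n^*(g_{S^*})|>C\eta_n\big)\le Cn^{-2}.$$

*Proof.* For fixed $A\in\mathcal A_n$, we have $|g_A|\le C$ and $n\int g_A^2f\le CN\omega_n^2$. By Bernstein's inequality, outside an event of probability $Cn^{-D-2}$,
$$|Z_n(g_A)|\le C\eta_n,\qquad\sum_ig_A^2(X_i)\le C(N\omega_n^2+\log n).$$
A conditional application then gives $P(|Z_n^*(g_A)|>C\eta_n)\le Cn^{-D-2}$.

Condition on $w$ and choose $d+1$ private indices. Let $Z'(A)$ be $Z_n^*(g_A)$ with their terms deleted, which changes it by at most $C$. By Lemma 1,
$$P\big(S^*\in\mathcal A_n,\ |Z'(S^*)|>t\mid w\big)\le Cn^D\int_{\mathcal A_n}P\big(|Z'(A)|>t\mid w\big)\,dA.$$
Take $t=C\eta_n$ and average over $w$. The case $w\equiv1$ gives the bound for $S$. ∎

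Let $B=\{|y|\le2h\|\Sigma\|^{1/2}\}$, which supports $K_A$ for $A$ near $\Sigma$. Put
$$q=P(X\in B)\asymp h^d,\qquad I=\{i\le n:X_i\in B\},\qquad\nu=|I|.$$
Let $Y,Y_1,Y_2,\dots$ have density $f1_B/q$ and be independent of each other and of everything else. Put $\psi(y)=(y,yy^T)\in\mathbb R^{d+D}$ and $U^l=\sum_iw_i^l\psi(X_i)$. The vector $U^l$ determines the covariance matrix of resample $l$.

**Lemma 3.** Consider either the original sample or a fixed number $\ell$ of independent resamples. In the tuple $\big((w^l),(U^l),I,(X_i)_{i\in I}\big)$, replace only the last entry by $(Y_i)_{i\in I}$. This changes its law by $O(h^{3/2}+e^{-cn})$ in total variation, with constants depending on $\ell$.

*Proof.* Let $W_k$ be a sum of $k$ independent copies of $\psi(\xi)$, where the density of $\xi$ is at least $c$ on a fixed ball. We first show that
$$d_{TV}(W_k+v,W_k)\le C|v|k^{-1/2}+Ce^{-ck}.\tag{7}$$
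The map $(y_0,\dots,y_d)\mapsto\sum\psi(y_i)$ is a submersion at affinely independent points, because a quadratic polynomial whose gradient vanishes at such points is constant. Hence the law of $W_{d+1}$ dominates a fixed multiple of a probability density $\rho=\zeta^2$ with $\zeta\in C_c^\infty$.

Split the sum into groups of $d+1$ terms, and write the law of each group as a mixture with component $\rho$. Except with probability $Ce^{-ck}$, a number $j\ge ck$ of groups use this component. The score of $\rho^{*j}$ is the conditional expectation of the average of $j$ independent, centred, square integrable scores. Thus $\|\nabla\rho^{*j}\|_1\le Cj^{-1/2}$, which proves (7).

Now let $\tilde U^l$ be $U^l$ with $X_i$ replaced by $Y_i$ for $i\in I$. By symmetry, the modified tuple has the law of $\big((w^l),(\tilde U^l),I,(X_i)_{i\in I}\big)$. Also,
$$v^l:=U^l-\tilde U^l=\sum_{i\in I}w_i^l\big(\psi(X_i)-\psi(Y_i)\big),\qquad E|v^l|^2\le Cnqh^2.$$
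Condition on the weights, on $I$, on the $Y_i$, and on all observations except the private ones outside $B$. The $v^l$ are then fixed and the $U^l$ are independent. Except with exponentially small probability, each $U^l$ contains at least $cn$ remaining observations. Their density is bounded below on a fixed ball near, but away from, the origin. By (7), the total variation distance is at most $Ch\sqrt q+Ce^{-cn}$. ∎

We use Lemma 3 as follows. Let $g$ be supported in $B$ and depend on the data only through the covariance matrices, and put $\bar g=q^{-1}\int gf$. After the replacement, $\sum_iw_ig(X_i)-n\int gf$ becomes
$$\sum_{i\in I}w_i\big(g(Y_i)-\bar g\big)+\bar g\Big(\sum_{i\in I}w_i-nq\Big).\tag{8}$$
Given the weights, the matrices and $I$, the first sum has independent centred terms.

**Lemma 4.** With $e_n=N^{-1/2}+h^{\lambda/2}$,
$$\sup_z\big|P\big(Z_n(K_S)/\sqrt{N_S}\le z\big)-\Phi(z/\sigma)\big|\le Ce_n.$$

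*Proof.* By Lemma 3 we may use (8). Outside an event of probability $O(1/N)$, $S$ lies in a small fixed neighbourhood of $\Sigma$ and $nq/2\le\nu\le2nq$. For $A$ in that neighbourhood, let $\mu_A$ and $v_A$ be the mean and variance of $K_A(Y)$. By (5),
$$|\mu_A-\mu_\Sigma|+|v_A-v_\Sigma|\le C(\|A-\Sigma\|+h^\lambda).$$
Moreover $v_A\ge c$, because $\mu_A\ge c$ and $P(K_A(Y)=0)\ge c$.

Given $I$ and $S=A$, the Berry–Esseen theorem approximates our variable, within $CN^{-1/2}$, by a normal variable with mean $(\nu-nq)\mu_A/\sqrt{N_A}$ and variance $\nu v_A/N_A$. Replacing $A$ by $\Sigma$ moves this normal distribution function by at most
$$C(\|A-\Sigma\|+h^\lambda)\big(1+|\nu-nq|/\sqrt N\big).$$
At $A=S$ this has expectation $O(n^{-1/2}+h^\lambda)$. The new normal law also approximates, within $CN^{-1/2}$, the conditional law of $Z_n(K_\Sigma)/\sqrt{N_\Sigma}$ given $I$. Unconditionally, that variable is a centred i.i.d. sum with variance $\sigma^2+O(h^\lambda+h^d)$. One more application of Berry–Esseen finishes the proof. ∎

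As in [4, 5], the bootstrap error now reduces to the error of a variance estimate.

**Lemma 5.** Let $V_n=|Z_n(K_S^2)|/N$. Almost surely, $V_n\to0$ and eventually $\Delta_n\le C(V_n+b+N^{-1/2})$. Under d), also eventually
$$\Delta_n\ge c\big(V_n+\min(b,1)\big)-CN^{-1/2}.$$

*Proof.* Bernstein's inequality, Lemma 2 and the Borel–Cantelli lemma give
$$Z_n(K_S^s)=O(\sqrt{N\log n})=o(N)\quad\text{a.s.},\qquad s=1,2.\tag{9}$$
So the conditional variance of $T^*$ is
$$\hat\sigma^2=\frac1{N_S}\sum_iK_S^2(X_i)-\frac{N_S}nf_n(S)^2=\sigma^2+\frac{Z_n(K_S^2)}{N_S}+O(h^{\lambda/2}),$$
and Berry–Esseen gives $\sup_z|P^*(T^*\le z)-\Phi(z/\hat\sigma)|\le CN^{-1/2}$.

Write $T=Z_n(K_S)/\sqrt{N_S}+\beta_n$. By (5), $|\beta_n|\le Cb$ outside an event of probability $O(1/n)$. Hence Lemma 4 gives
$$\sup_z|P(T\le z)-\Phi(z/\sigma)|\le C(b+e_n).\tag{10}$$
For every $\varepsilon>0$ we have $h^{\lambda/2}\le\varepsilon b+\varepsilon^{-1}N^{-1/2}$. The upper bound follows.

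Under d), outside an event of probability $O(1/n)$, $\beta_n$ has a fixed sign and $|\beta_n|\ge cb$. Comparing the distribution functions at $z=0$ and at $z=\sigma$ gives, respectively,
$$\Delta_n\ge c\min(b,1)-Ce_n,\qquad\Delta_n\ge cV_n-C(b+e_n).$$
If $b>1$, the first inequality suffices, since $V_n,e_n\to0$. If $b\le1$, add a small multiple of the second to the first, and then take $\varepsilon$ small. ∎

**Lemma 6.** Let $g_1,\dots,g_p$ be nonrandom functions with $|g_l|\le C$ and $E(g_l-g_k)^2(Y)\ge c$ for $l\ne k$. If $p\to\infty$ and the nonrandom integers $\nu$ satisfy $\nu/\log p\to\infty$, then
$$\max_l\Big|\sum_{i\le\nu}\big(g_l(Y_i)-Eg_l(Y)\big)\Big|\ge c'\sqrt{\nu\log p}$$
with probability tending to one, uniformly over such families.

*Proof.* We use Talagrand's minoration [12, Section 5.3]. If vectors $t_1,\dots,t_p$ have mutual Euclidean distances at least $\alpha$ and coordinates bounded by $\beta$, then for independent random signs $\epsilon_i$,
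$$E\max_l\sum_i\epsilon_it_{l,i}\ge c\min\big(\alpha\sqrt{\log p},\ \alpha^2/\beta\big).$$
By Hoeffding's inequality, with probability tending to one this applies to $t_l=(g_l(Y_i))_{i\le\nu}$, with $\alpha=c\sqrt\nu$ and $\beta=C$. Centring the $g_l$ changes the expected maximum by at most $C\sqrt\nu$. By the symmetrization inequality, the maximum in the lemma therefore has mean at least $c\sqrt{\nu\log p}$. Its variance is at most $C\nu$ by the Efron–Stein inequality. Apply Chebyshev's inequality. ∎

Our kernels are lacunary series, a classical device from Fourier analysis [13].

**Lemma 7.** Let $\omega(m^{-4})\sqrt{\log m}\ge c_0>0$ on an infinite set of integers. There are $m_1<m_2<\cdots$ in this set, with $m_{j+1}>2m_j$, and a kernel satisfying b) and (3), with the following property.

Suppose a) and c) hold and $h_n\le n^{-1/(d+4)}$ eventually. For $m=m_j$, put $a=\omega(m^{-4})$ and $\tau=a\sqrt{\log m}$. There are a nonrandom set $J\subset(m,2m]$ and a nonrandom function $\phi$ such that, uniformly for $n\in J$, $\phi$ is supported in $\{|y|\le Ch_n\}$ and $\|\phi-K_\Sigma\|_\infty\to0$. Moreover, as $j\to\infty$:

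(i) For $s=1,2$, with probability tending to one, some $n\in J$ satisfies $|Z_n(K_S^s-\phi^s)|\ge c\tau\sqrt N$.

(ii) If e) holds and $\varepsilon>0$, then with probability tending to one every $n\in J$ satisfies
$$P^*\big(|Z_n^*(K_{S^*}-\phi)|>\varepsilon\tau\sqrt N\big)\le\varepsilon.$$

*Proof.* **The kernel.** Put $a_j=\omega(m_j^{-4})$. Choose the $m_j$ so sparse that
$$a_1\le\tfrac14,\qquad a_{j+1}\le\frac{a_j}{j+1},\qquad\sum_{i<j}a_im_i^4\le\log m_j\le a_jm_j^4.\tag{11}$$
With a normalizing constant $c_K$, define
$$\chi^{(j)}(t)=\sin(2\pi m_j^4t)\,1_{[0,1/2]}(t),\qquad K(t)=c_K\Big(\min\{1,4(1-t)_+\}+\sum_ja_j\chi^{(j)}(t)\Big).$$
Then b) holds, since $\sum a_j\le1/2$.

To check (3), let $\delta=|s-t|\in(0,1]$. The terms with $m_j^{-4}\le\delta$ contribute at most $C\omega(\delta)$ by (11). If $k$ is the last of the other indices, those terms contribute at most $Ca_km_k^4\delta$. This is at most $C\omega(\delta)$ because $\omega(t)/t$ is nonincreasing. For the same reason, the Lipschitz part contributes at most $C\omega(\delta)$.

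**The set $J$.** Let $\gamma=1/(2d+8)$, and consider the times $m+(d+1)i$ with $1\le i\le m^\gamma$. At these times $\log h_n\in[-\log(2m),0]$. By the pigeonhole principle, there is a subset $J$ with $|J|\ge m^{\gamma/3}$ on which $|h_n/h-1|\le m^{-\gamma/2}$, where $h$ is one of its bandwidths.

For the rest of this proof, form $K_A$, $B$ and $N=mh^d$ with this common $h$. Note that $h\le m^{-2\gamma}$ and that $nh_n^d/N\to1$ uniformly on $J$. The kernel used at time $n$ is now $K_{A_n}$, where $A_n=(h_n/h)^2S_n$.

Call a family of matrices *good* if all its members are within $m^{-\gamma/3}$ of $\Sigma$ and their mutual distances are at least $m^{-3}$. For $n<n'$ in $J$, apply Lemma 1 to the last $d+1$ observations of $S_{n'}$. This gives
$$P\big(\|A_{n'}-A_n\|<m^{-3}\big)\le Cm^{-2D}.$$
Together with (6), this shows that $(A_n)_{n\in J}$ is good with probability tending to one.

**Near orthogonality.** Let $\bar K$ be $K$ with the terms of index at least $j$ removed. Put $\phi=\bar K_\Sigma$, and define $\chi_A$ from $\chi^{(j)}$ as $K_A$ is defined from $K$. By (11), $\bar K$ has Lipschitz constant $O(\log m)$ and $\sum_{i>j}a_i=o(a)$. Since $a\ge c_0/\sqrt{\log m}$, for members of a good family we have, uniformly,
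$$K_A^s-\phi^s=s\,c_K\,a\,\phi^{s-1}\chi_A+o(a),\qquad s=1,2.\tag{12}$$
Taking $A=(h_n/h)^2\Sigma$ gives the asserted approximation by $\phi$. Also, $\phi\ge c_K/2$ wherever $\chi_A\ne0$.

We claim that for some $v_0>0$, uniformly over distinct members $A,A'$ of a good family,
$$E\chi_A(Y)\to0,\qquad E\chi_A^2(Y)\to v_0,\qquad E\chi_A(Y)\chi_{A'}(Y)\to0.\tag{13}$$
The density of $Y/h$ converges uniformly to a constant on a fixed ball. The set $\{u^TA^{-1}u\le1/2\}$ differs by a set of volume $o(1)$ from $\mathcal E=\{u^T\Sigma^{-1}u\le1/2\}$. For symmetric $Q$,
$$\Big|\int_{\mathcal E}e^{iu^TQu}du\Big|\le C\|Q\|^{-1/2}.$$
To see this, integrate first along an eigenvector whose eigenvalue has largest absolute value, and use the boundedness of Fresnel integrals. Now apply this bound with $Q$ equal to $2\pi m^4$ times $A^{-1}$, $2A^{-1}$ or $A^{-1}\pm A'^{-1}$. Each has norm at least $cm$, so the product formula for sines gives (13).

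**Proof of (i).** Put $g_n=K_{A_n}^s-\phi^s$. With probability $1-O(m^\gamma h^d)\to1$, no observation with index in $(m,\max J]$ falls in $B$. In that case $Z_n(g_n)=Z_m(g_n)+o(a)$ for all $n\in J$.

The family $(A_n)$ is a function of $\sum_{i\le m}\psi(X_i)$ and of later observations, which are independent of the first $m$. Thus a single application of Lemma 3, at time $m$, replaces all the $Z_m(g_n)$ by (8). The second term of (8) is $O_P(a\sqrt N)$, uniformly over good families.

Condition on a good family and on $I$ with $mq/2\le\nu\le2mq$. By (12) and (13), the functions $g_n/a$ satisfy the hypotheses of Lemma 6. So with probability tending to one, the first term of (8) has absolute value at least $ca\sqrt{N\log m}$ for some $n\in J$.

**Proof of (ii).** Fix $n\in J$. Put $t=\varepsilon\tau\sqrt N$, $A^*=(h_n/h)^2S^*$ and
$$\pi_n=P^*\big(Z_n^*(K_{A^*}-\phi)>t\big).$$
Take $\ell$ independent resamples, with matrices $A^l$ and functions $g_l=K_{A^l}-\phi$. Let $R^l$ be the value of $Z_n^*(g_l)$ in resample $l$. By conditional independence,
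$$E\pi_n^\ell\le P\Big(\sum_lR^l>\ell t\Big).$$

By (6), and by Lemma 1 applied to private indices, $(A^l)$ is good except with probability $O_\ell(m^{-1/3})$. Except with probability $O_\ell(1/m)$, we also have, for every $l$,
$$\max_iw_i^l\le\log m,\qquad\sum_{i\in I}(w_i^l)^2\le CN,\qquad\Big|\sum_{i\in I}w_i^l-nq\Big|\le C\sqrt{N\log m}.\tag{14}$$
The first bound follows from $P(w_i\ge k)\le1/k!$. The sum $\sum_{i\le n}w_i^2$ has mean $2n-1$ and variance at most $2n$, so it exceeds $3n$ with probability $O(1/n)$. Given such weights, the other two bounds follow from Bernstein's inequality and $N/\log^3m\to\infty$.

Apply Lemma 3 and (8) to all $\ell$ resamples. By (12) and (13), $\bar g_l=o(a)$, so the second terms of (8) add up to $o(\ell t)$. The first terms add up to
$$\sum_{i\in I}\sum_lw_i^l\big(g_l(Y_i)-\bar g_l\big).$$
The summands indexed by $i$ are conditionally independent and bounded by $C\ell a\log m$. By (12)–(14), their total variance is at most $C\ell a^2N$ for large $m$, with $C$ independent of $\ell$. Since $at\log m=o(a^2N)$, Bernstein's inequality gives
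$$E\pi_n^\ell\le m^{-c\ell\varepsilon^2}+C_\ell\big(m^{-3\gamma}+m^{-1/3}\big),$$
with $c$ independent of $\ell$.

Fix $\ell$ with $c\ell\varepsilon^2>\gamma$. As $|J|\le m^\gamma$, Markov's inequality yields $P(\max_{n\in J}\pi_n>\varepsilon/2)\to0$. The lower tail is treated in the same way. ∎

## 4. Proofs of Theorems

**Proof of Theorem 1.** The function $K_\Sigma$ is the same throughout the block $m/2<n\le m=2^k$, and $L_n\asymp L_m$ there. By the maximal form of Bernstein's inequality, $|Z_n(K_\Sigma^2)|\le C\sqrt{N\log\log m}$ on the whole block, except with probability $O(k^{-2})$.

Now $N$ grows at least like a power of $n$. So Lemma 2, (6) and the Borel–Cantelli lemma give $V_n=O(\sqrt{L_n/N})$ a.s. For our bandwidth, $\sqrt{L_n/N}\asymp b\asymp r_n(L_n)$. Lemma 5 gives the result. ∎

If the nonrandom matrix $\Sigma$ is used in place of $S$, Lemma 2 is not needed, and this proof gives $r_n(\log\log n)$ for every kernel in b). The extra loss in Theorem 2(ii) is therefore caused by estimating the covariance.

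**Proof of Theorem 2.** If $b>1$ infinitely often, Lemma 5 gives $\limsup\Delta_n>0$, and both claims follow. So assume $b\le1$ eventually, which implies $h\le n^{-1/(d+4)}$.

For every $h$ we have $\sqrt{L/N}+b\ge r_n(L)$. Indeed, one term decreases in $h$, the other increases, and they cross at the value $r_n(L)$. By Lemma 5, it is enough to show that almost surely
$$|Z_n(K_S^2)|\ge c\sqrt{NL}\quad\text{infinitely often},\tag{15}$$
with $L=\log\log n$ in (i) and $L=L_n$ in (ii).

(i) Take $n=n_k=2^{k^2}$, so that $N/k^2\to\infty$ and $\log\log n\sim2\log k$. Let $\xi_k$ be the part of the centred sum $Z_n(K_\Sigma^2)$ with indices above $n_{k-1}$. The $\xi_k$ are independent, with variances $v_k\asymp N$. By Berry–Esseen, for large $k$,
$$P\big(\xi_k>\sqrt{v_k\log k}\big)\ge1-\Phi\big(\sqrt{\log k}\big)-CN^{-1/2}\ge1/k.$$
So these events occur infinitely often. The rest of the sum has variance at most $C2^{-k}N$, and is therefore $O(\sqrt N)$ a.s. This proves (15) with $\Sigma$ in place of $S$.

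Choose a modulus for which (2) holds, and let $g=K_S^2-K_\Sigma^2$. If $S\in\mathcal A_n$, then $q^{-1}\int g^2f\le C\omega_n^2$. Apply Lemma 3, and use Bernstein's inequality for both terms of (8). This gives
$$P\big(|Z_n(g)|>t\sqrt N\big)\le C\big(h^{3/2}+n^{-1/3}+e^{-cN}\big)+4\exp\Big(-\frac{ct^2}{\omega_n^2+t/\sqrt N}\Big).$$
For $t=\varepsilon\sqrt{\log k}$, the right side is summable along $n_k$, whatever $\varepsilon>0$. So (15) also holds for $S$.

(ii) If $\omega_n^2\log n=o(\log\log n)$, take any Lipschitz kernel in b) and use (i).

Otherwise put $\Omega(k)=\omega(k^{-4})^2$. Taking $k=\lfloor n^{1/12}\rfloor$, we find infinitely many $k$ with $\Omega(k)\log k\ge c\log\log k$. For each of them, let $m\le k$ maximize $\Omega(m)\log^2m$. The maximum tends to infinity, so $m\to\infty$. Maximality gives
$$\Omega(m)\log m\ge\Omega(k)\log k\ge c\log\log m,\qquad\omega_m^2\le\Omega(\lfloor m^{1/12}\rfloor)\le C\Omega(m).$$
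Hence $L_m\le C\Omega(m)\log m$.

Apply Lemma 7 to this set of integers $m$. Then $\tau\to\infty$, and $L_n\le C\tau^2$ for $n\in J$. By Kolmogorov's inequality, $\max_{n\in J}|Z_n(\phi^2)|/\sqrt N=O_P(1)$. So Lemma 7(i), with $s=2$, shows that the inequality in (15) holds for some $n\in J$ with probability tending to one. Events whose probabilities tend to one occur infinitely often a.s. This proves (15). ∎

**Proof of the Corollary.** Every kernel in b) satisfies (2) for some modulus, and then $L_n=o(\log n)$. Theorem 1 gives the first claim.

For the second, take a concave majorant to obtain a modulus with $\omega_n\ge M_n^{-1/2}$ for large $n$. The exponent of $L$ in $r_n(L)$ is below $1/2$, so $r_n(L_n)\ge M_n^{-1/2}r_n(\log n)$. Apply Theorem 2(ii). ∎

**Proof of Theorem 3.** Condition e) implies c), $b\to0$, and $h\le n^{-1/(d+4)}$ eventually. By Lemma 5, $\Delta_n\to0$ a.s. By (10), $T$ converges in law to the centred normal law of variance $\sigma^2$.

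Let $\phi=\phi_n$ be nonrandom, supported in $\{|y|\le Ch\}$, with $\|\phi-K_\Sigma\|_\infty\to0$. Put
$$G^*=Z_n^*(\phi)-Z_n(\phi),\qquad R^*=Z_n^*(K_{S^*}-\phi),\qquad R=Z_n(K_S-\phi).$$
If $S,S^*\in\mathcal A_n$, then $N_{S^*}/N_S=1+O(n^{-1/3})$. By (5) and (9), almost surely and uniformly on this event,
$$T^\circ=\frac{Z_n^*(K_{S^*})-(N_{S^*}/N_S)Z_n(K_S)}{\sqrt{N_{S^*}}}+O(b)=\frac{G^*+R^*-R}{\sqrt{N_{S^*}}}+o(1).\tag{16}$$
By (6), this event has conditional probability tending to one a.s. Bernstein's inequality shows that $\operatorname{Var}^*(G^*)/N_\Sigma\to\sigma^2$ a.s. By Berry–Esseen, the conditional law of $G^*/\sqrt{N_\Sigma}$ therefore converges a.s. to the limit law of $T$.

(i) Take $\phi=K_\Sigma$ and a modulus for which (2) holds. Apply Lemma 3 to $R$ and to $R^*$. On the event that the relevant matrix lies in $\mathcal A_n$, the second moment of (8) is at most
$$C\omega_n^2\,E\Big[\sum_{i\in I}w_i^2+\Big(\sum_{i\in I}w_i-nq\Big)^2\Big]\le C\omega_n^2N.$$
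So $R$ and $R^*$ are $o_P(\sqrt N)$, and (16) gives $\Delta_n^\circ\to0$ in probability.

(ii) Keep $\phi=K_\Sigma$. By (4) and e), $\eta_n=o(\sqrt N)$. The bounds in Lemma 2 are summable. Hence, almost surely, $R=o(\sqrt N)$ and $P^*(S^*\in\mathcal A_n,\ |R^*|>C\eta_n)\to0$. By (16), $\Delta_n^\circ\to0$ a.s.

(iii) Since (4) fails, the choice $m=\lfloor\delta^{-1/4}\rfloor$ gives an infinite set on which $\tau=\omega(m^{-4})\sqrt{\log m}\ge c_0>0$. In the unbounded case, choose this set so that $\tau\to\infty$. Take the kernel of Lemma 7. Use its functions $\phi$ on the sets $J$, and $\phi=K_\Sigma$ at all other times.

Fix a small $\varepsilon>0$. By both parts of Lemma 7, there are almost surely infinitely many $n$ with
$$|R|\ge c\tau\sqrt N,\qquad P^*\big(|R^*|>\varepsilon\tau\sqrt N\big)\le\varepsilon.$$
At these times, (16) gives
$$\big|P^*(T^\circ\le0)-\tfrac12\big|\ge\Phi(c'\tau)-\tfrac12-\varepsilon-o(1),$$
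where $c'>0$ does not depend on $\varepsilon$. Since $P(T\le0)\to1/2$, taking $\varepsilon$ small proves $\limsup\Delta_n^\circ>0$ a.s.

If $\tau\to\infty$, then at these times the bootstrap law puts mass at least $1-\varepsilon-o(1)$ on one of the half-lines $(-\infty,-\sqrt\tau\,]$ and $(\sqrt\tau,\infty)$. The law of $T$ gives each of them mass $o(1)$. Letting $\varepsilon\to0$ along a sequence yields $\limsup\Delta_n^\circ=1$ a.s. ∎

## References

[1] B. Efron. Bootstrap methods: another look at the jackknife. Ann. Statist. 1979, 7(1), 1–26.

[2] W. Qian. Bootstrapping kernel estimates. Journal of Tongji University. 1992, 20(1), 87–93.

[3] D. Li, X. Chen, D. Yu. Bootstrap approximation for the kernel estimates of multivariate density. Journal of Southwest University. 2007, 29(11), 34–37.

[4] D. Li, M. Qiu. The convergence rate of multidimensional density kernel estimation with bootstrap. Procedia Engineering. 2012, 31, 1012–1018.

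[5] K. Singh. On the asymptotic accuracy of Efron's bootstrap. Ann. Statist. 1981, 9(6), 1187–1195.

[6] P. Hall. Laws of the iterated logarithm for nonparametric density estimators. Z. Wahrsch. Verw. Gebiete. 1981, 56, 47–61.

[7] U. Einmahl, D. M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. 2005, 33(3), 1380–1403.

[8] S. Imai, Y. Nishiyama. Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411, 2022.

[9] P. Hall, K.-H. Kang. Bootstrapping nonparametric density estimators with empirically chosen bandwidths. Ann. Statist. 2001, 29(5), 1443–1468.

[10] E. Giné, J. Zinn. Necessary conditions for the bootstrap of the mean. Ann. Statist. 1989, 17(2), 684–691.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. Advances in Neural Information Processing Systems 28, 2015.

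[12] M. Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, 2014.

[13] A. Zygmund. Trigonometric Series, 2nd ed. Cambridge University Press, 1959.
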